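# Nearly Optimal Querying for Cooperative Probabilistic Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two cooperating agents can settle on a probabilistic commitment through a query: the provider lists $k$ commitments, and the recipient picks the one of highest joint value. Zhang, Durfee, and Singh showed that a query built greedily from all breakpoints of the provider's value function attains a fraction $1-(1-1/k)^k$ of the optimum. That fraction decreases to $1-1/e$. We prove that, for nonnegative rewards, the worst-case ratio of the same algorithm is $1-\Theta(\min\{1,(\Lambda/k)^{2/3},(H/k)^2\})$, which tends to $1$. Here $H$ is the horizon and $\Lambda\le H$ counts the phases of the instance. When the promised precondition only adds options for the recipient, $\Lambda$ is at most logarithmic in the inverse of the smallest positive maximum feasible probability. We also show that $O(\min\{\Lambda\epsilon^{-3/2},H\epsilon^{-1/2}\})$ breakpoints, computable in polynomial time, contain a $(1-\epsilon)$-optimal query for every size and every prior. This gives an approximation scheme. Lower bounds match the number of breakpoints, the greedy ratio and, under Gap-ETH, the scheme's exponential dependence on $\epsilon$.

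## 1 Introduction

A commitment lets one agent plan around another without modeling it in detail. In a probabilistic commitment, a *provider* promises a *recipient* that a precondition will hold by time $T$ with probability at least $p$ (Xuan and Lesser 1999; Witwicki and Durfee 2007). A stronger promise tends to help the recipient and to cost the provider. Cooperating agents want the promise that maximizes the sum of their values, but neither knows both terms of that sum.

Zhang, Durfee, and Singh (2021), hereafter ZDS, address this with a query of $k$ commitments. Their main result is that an optimal query can be drawn from the provider's *breakpoints*, and that greedy selection among them attains a fraction $1-(1-1/k)^k$ of the optimal expected value. Two difficulties remain: i) the guarantee allows a constant fraction of the value to be lost however long the query is; and ii) the method lists every breakpoint, and comes with no bound on their number.

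Our main contribution, Theorem 2, addresses both. It is stated in terms of the number $\Lambda\le H$ of *phases* (Section 4.1) and the quantities

$$
m(\epsilon)=\min\{\Lambda\epsilon^{-3/2},\,H\epsilon^{-1/2}\},\qquad
\rho(k)=\min\{1,\,(\Lambda/k)^{2/3},\,(H/k)^{2}\}.
$$

| | ZDS | This paper |
|---|---|---|
| Commitments considered | all breakpoints, no loss | $O(m(\epsilon))$ breakpoints, loss $\epsilon$ |
| Greedy guarantee | $1-(1-1/k)^k$ of the best size-$k$ query | $1-O(\rho(k))$ of the full-information value |
| Near-optimal query | search over $k$-subsets of all breakpoints | time $2^{O(m(\epsilon))}\cdot\mathrm{poly}$, for every $k$ |

When $\Lambda$ is bounded, the greedy loss is $O(k^{-2/3})$ regardless of the horizon and the state spaces, and the querying problem has an efficient polynomial-time approximation scheme. For arbitrary $\Lambda$, we obtain a polynomial-time ratio strictly above that of ZDS for every $k\ge2$. Section 6 gives lower bounds for all three rows of the table.

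## 2 Related Work

Witwicki and Durfee (2007) search for commitments heuristically over discretized probabilities. ZDS replace such discretizations by breakpoints, using concavity of the provider's value and convexity of the recipient's. They treat each commitment time separately, whereas our savings come from sharing commitments between times. We know of no later improvement of their guarantee.

The query objective is due to Viappiani and Boutilier (2010). We use their submodularity result and their device of replacing each item in a query by a good item for its posterior. The factor $1-(1-1/k)^k$, the basic greedy inequality, and the idea of seeding greedy by enumeration go back to Nemhauser, Wolsey, and Fisher (1978).

For one commitment time, the provider faces a two-objective MDP. The Pareto curve of such an MDP can have superpolynomially many vertices but can be approximated efficiently (Etessami et al. 2008; Papadimitriou and Yannakakis 2000), for instance through weighted sums of the objectives (Forejt, Kwiatkowska, and Parker 2012). It is classical that $O(\epsilon^{-1/2})$ pieces approximate one convex curve (Rote 1992), and our bound $H\epsilon^{-1/2}$ applies that idea once per time. A loss of order $k^{-2}$ for menus of $k$ options is similarly familiar from priority service (Wilson 1989).

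Our bound $\Lambda\epsilon^{-3/2}$ concerns a whole sequence of curves, where a point may serve later curves but not earlier ones. This resembles the maintenance of stable $\epsilon$-kernels (Agarwal, Phillips, and Yu 2010), except that we count all points ever used.

## 3 Decision-Theoretic Model

We use the model of ZDS. Each agent has a finite MDP with horizon $H$, time-indexed states, and rewards at times $0,\dots,H-1$. The agents share a binary feature $u$ that only the provider controls. It starts at $u^-$ and may flip permanently to $u^+$. The recipient's state is $(l,u)$, where $l$ is its local state. For running times, the MDPs are given explicitly with rational data.

**The provider's value.** Let $\overline p(T)$ be the largest probability with which a provider policy achieves $u^+$ by time $T\in\{1,\dots,H\}$. A commitment $c=(T,p)$ is *feasible* if $p\le\overline p(T)$, and only feasible commitments may be offered. The value $v^{\rm p}(c)$ is the largest expected return among randomized policies that achieve $u^+$ by time $T$ with probability at least $p$. Write $V=v^{\rm p}(T,0)$ for the unconstrained optimum.

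**The recipient's value.** The recipient plans as if $u$ flips exactly at time $T$ with probability $p$, and otherwise never. Let $v^\pi_{T,1}$ and $v^\pi_{T,0}$ be the returns of policy $\pi$ in these two cases. Then

$$
v^{\rm r}(T,p)=\max_\pi\ \big[p\,v^\pi_{T,1}+(1-p)\,v^\pi_{T,0}\big],\qquad p\in[0,1]. \tag{1}
$$

The joint value is $v^{\rm p+r}=v^{\rm p}+v^{\rm r}$. We retain the standing assumption of ZDS.

**Assumption 1.** From every local state, the recipient's optimal value with $u$ fixed at $u^+$ is at least its optimal value with $u$ fixed at $u^-$.

**The querying problem.** The provider has a prior $\mu$ over finitely many candidate recipient MDPs. For any distribution $\nu$ over the candidates, let $EU(c;\nu)=\mathbb E_\nu[v^{\rm p+r}(c)]$. A query is a set $\mathcal Q$ of commitments, each labeled with its provider value. The recipient selects a member of highest joint value, so the expected utility of selection is

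$$
EUS(\mathcal Q)=\mathbb E_\mu\Big[\max_{c\in\mathcal Q}v^{\rm p+r}(c)\Big],\qquad EUS(\emptyset)=0 .
$$

Let $OPT_k=\max_{|\mathcal Q|\le k}EUS(\mathcal Q)$. The *full-information value* is $\overline{EUS}=\mathbb E_\mu[\max_c v^{\rm p+r}(c)]$, which is at least $OPT_k$. *Greedy on a set $\mathcal G$* starts from $\mathcal Q_0=\emptyset$ and forms $\mathcal Q_{i+1}$ by adding a member of $\mathcal G$ that maximizes $EUS$.

**Known facts.** We use the following results from ZDS (their Theorems 1–5).

- For fixed $T$, $v^{\rm p}$ is non-increasing, concave, and piecewise linear in $p$, and $v^{\rm r}$ is non-decreasing in $p$.
- Call $(T,p)$ a *breakpoint* if $p\in\{0,\overline p(T)\}$ or the slope of $v^{\rm p}(T,\cdot)$ changes at $p$. The set $\mathcal C$ of breakpoints contains an optimal commitment for each recipient, and an optimal query for each $k$ and $\mu$.
- $EUS$ is submodular.

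**Normalization.** A multiplicative guarantee depends on the origin of the reward scale. *Throughout, both agents' rewards are nonnegative.* The classical greedy ratio needs nonnegativity only of the joint value, while we need it for each agent. Adding a constant to all of an agent's rewards changes no policy or response, so for signed rewards our results apply to the shifted values.

The value of $(T,0)$ does not depend on $T$. We may therefore restrict attention to $\mathcal T=\{T:\overline p(T)>0\}$. We assume this set is nonempty, since otherwise all feasible commitments are equivalent.

## 4 Structure Across Commitment Times

Proofs of all statements are in Appendix A.

### 4.1 Phases

A *phase* is a set $\Phi\subseteq\mathcal T$ with two properties:

1. $\max_{T\in\Phi}\overline p(T)\le 2\min_{T\in\Phi}\overline p(T)$.
2. Every candidate recipient has $v^{\rm r}(T',p)\ge v^{\rm r}(T,p)$ for all $T'\le T$ in $\Phi$ and all $p\in[0,1]$.

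Fix a partition of $\mathcal T$ into $\Lambda$ phases. Single times are phases, so every instance has such a partition with $\Lambda\le H$. The next condition, which we invoke only where stated, gives a much smaller one.

**Assumption 2** (the precondition only adds options). For every candidate recipient, local state $l$, and action $a$, some action at $(l,u^+)$ has the same local transition law as $a$ at $(l,u^-)$, and at least the same reward.

This implies Assumption 1. It holds in both domains described by ZDS. A recipient at an open gate can stand still instead of bumping into it, and a waiter can leave a filled plate alone.

**Lemma 1.** Under Assumption 2, $v^{\rm r}(T,p)$ is non-increasing in $T$. Grouping times by $\lfloor\log_2(1/\overline p(T))\rfloor$ gives a partition with

$$
\Lambda\le 1+\log_2(1/p_{\min}),\qquad p_{\min}=\min_{T\in\mathcal T}\overline p(T).
$$

For example, Assumption 2 and deterministic provider dynamics give $\Lambda=1$.

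### 4.2 Efficient Search for a Small Set of Breakpoints

Fix a phase $\Phi$ and let $P=\max_{T\in\Phi}\overline p(T)$. For $c=(T,p)$ with $T\in\Phi$, put $x(c)=p/P$ and $y(c)=v^{\rm p}(c)/V$, with $y(c)=1$ if $V=0$. Both numbers lie in $[0,1]$. Associate with $c$ the line

$$
\ell_c(\theta)=\theta\,x(c)+(1-\theta)\,y(c).
$$

The parameter $\theta$ is the weight placed on probability relative to the provider's own return. Algorithm 1 passes through the phase in time order. It keeps a commitment only if, at the current weight, that commitment clearly beats all those already kept.

> **Algorithm 1: Sweep of one phase**
>
> **Input:** the provider's MDP, a phase $\Phi$, and an integer $n\ge2$.
>
> 1. Set $D\leftarrow\emptyset$.
> 2. For each $T\in\Phi$ in increasing order, and for each $\theta=0,\frac1n,\dots,1$ in increasing order:
>    - Let $c=(T,p)$, where $p$ is the largest maximizer of $\ell_{(T,p)}(\theta)$ over $[0,\overline p(T)]$.
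>    - If $\ell_c(\theta)\ge\frac1n+\max_{d\in D}\ell_d(\theta)$, add $c$ to $D$. An empty maximum is $0$.
> 3. Return $D$.

The number of commitments kept is bounded independently of the length of the phase.

**Lemma 2.** Algorithm 1 returns at most $\min\{(2n)^{3/2},\ |\Phi|(1+\sqrt{2n})\}$ commitments.

Let $D_n$ be the union of the outputs over all phases. It depends only on the provider's MDP, the partition, and $n$.

**Theorem 1.** The set $D_n$ consists of at most $\min\{\Lambda(2n)^{3/2},H(1+\sqrt{2n})\}$ breakpoints. It can be computed with $O(Hn)$ backward inductions on the provider's MDP. For every distribution $\nu$ over the candidates,

$$
\max_{d\in D_n}EU(d;\nu)\ \ge\ \Big(1-\frac6n\Big)\max_c EU(c;\nu).
$$

## 5 Nearly Optimal Commitment Queries

Theorem 1 holds for all distributions at once, including every posterior that a response can produce. This leads to our main result. Constants hidden in asymptotic notation are absolute.

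**Theorem 2.** Let $0<\epsilon<1$ and $n=\lceil6/\epsilon\rceil$.

**(a)** The set $D_n$ has $O(m(\epsilon))$ members and is computable in time polynomial in the input size and $1/\epsilon$. For every $k$ and $\mu$,

$$
\max_{\mathcal Q\subseteq D_n,\ |\mathcal Q|\le k}EUS(\mathcal Q)\ \ge\ (1-\epsilon)\,OPT_k .
$$

**(b)** For every $k$, a query of size at most $k$ and value at least $(1-\epsilon)OPT_k$ can be found in time $2^{O(m(\epsilon))}$ times a fixed polynomial in the input size.

**(c)** Let $\mathcal G_k$ be the union of the sets $D_{2^i}$ with $32\le2^i\le32k^2$. Greedy on any finite set of feasible commitments containing $\mathcal G_k$ satisfies

$$
EUS(\mathcal Q_k)\ \ge\ \big(1-O(\rho(k))\big)\,\overline{EUS}.
$$

This covers greedy on $\mathcal C$, which is the algorithm of ZDS. It also covers greedy on $\mathcal G_k$, which takes time polynomial in the input size and $k$.

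Greedy on $\mathcal C$ does not use the partition, so its guarantee holds for the smallest possible $\Lambda$. Under Assumption 2, the exponential factor in (b) is at most $(2/p_{\min})^{O(\epsilon^{-3/2})}$. We thus have a polynomial-time approximation scheme whenever $1/p_{\min}$ is polynomially bounded.

For bounded returns and additive error, the dependence on $\Lambda$ disappears.

**Corollary 1.** Suppose Assumption 2 holds and each agent's total reward is at most $1$ on every trajectory. Then a query of size at most $k$ and value at least $OPT_k-\epsilon$ can be found in time $2^{O(\epsilon^{-3/2})}\cdot\mathrm{poly}$. Moreover, greedy on $\mathcal C$ attains $\overline{EUS}-O(k^{-2/3})$.

The earlier ratio can also be exceeded with no condition on $\Lambda$.

**Corollary 2.** For every instance and every $k\ge2$, a query of size at most $k$ and value at least

$$
\Big(1-\big(1-\tfrac1k\big)^k+\tfrac1{8k}\Big)OPT_k
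$$

can be found in time polynomial in the input size and $k$.

## 6 Worst-Case Evaluation

We evaluate Theorem 2 by asking:

- Could fewer commitments, more rounds of querying, or a sharper analysis of greedy give better rates?
- Could the approximation scheme be faster, or avoid its dependence on $\Lambda$?

All instances in this section satisfy Assumption 2.

### 6.1 Size and Loss

**Theorem 3.** For all integers $1\le\Lambda<H$, the following hold on suitable instances with horizon $H$ and $\Lambda$ phases.

**(a)** For $\epsilon\le1/64$, every set of feasible commitments that contains a $(1-\epsilon)$-optimal commitment for each candidate has size $\Omega(m(\epsilon))$.

**(b)** For $k\ge1$, every protocol that names at most $k$ commitments and adopts one of them has expected joint value at most $(1-\Omega(\rho(k)))\overline{EUS}$. This remains true if the protocol is randomized, names commitments adaptively, and is told the recipient's exact value for each.

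**(c)** For $k\ge2$, greedy on $\mathcal C$ attains at most $(1-\Omega(\rho(k)))OPT_k$.

Together with Theorem 2(c), this determines the worst-case ratio of the ZDS algorithm as $1-\Theta(\rho(k))$. It also shows that spreading $k$ commitments over several rounds improves the worst-case loss by at most a constant factor.

### 6.2 Running Time

We use the following consequence of Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017). There are constants $\gamma>0$ and $\kappa$ such that, for 3-CNF formulas with $z$ variables each occurring in at most $\kappa$ clauses, no $2^{o(z)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses. The bound on occurrences comes from the linear-size reduction of Papadimitriou and Yannakakis (1991).

**Theorem 4.**

**(a)** Under Gap-ETH, no algorithm finds $(1-\epsilon)$-optimal queries in time $2^{o(\epsilon^{-3/2})}\cdot\mathrm{poly}$, even when $\Lambda=1$. For some fixed $\epsilon>0$, none does so in time $2^{o(\Lambda)}\cdot\mathrm{poly}$.

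**(b)** If $\Lambda$ is unrestricted, then for every $\eta>0$ no polynomial-time algorithm attains $(1-1/e+\eta)OPT_k$ for all $k$, unless $\mathrm P=\mathrm{NP}$.

Some parameter such as $\Lambda$ is therefore necessary for any constant improvement over $1-1/e$.

## 7 Discussion

The factor $1-1/e$ is the computational limit for commitment queries in general, but only because an instance can have many phases. With few phases, the problem has an approximation scheme and greedy converges to the full-information value at the best possible rate. Our results are worst-case statements, and we have run no experiments. We have not optimized constants, so Theorem 2(c) improves numerically on the classical ratio only once $k$ is a sufficiently large multiple of $\Lambda$.

A small change of protocol can replace Assumption 2. Allow the recipient to postpone the time of the commitment it selects. Because flips are permanent, this never hurts the provider. The recipient's value becomes $\max_{T'\ge T}v^{\rm r}(T',p)$. This function is non-increasing in $T$, non-decreasing in $p$, constant at $p=0$, and a maximum of lines in $p$ with nonnegative intercepts. The proof of Theorem 2 uses no other properties of $v^{\rm r}$, so it applies with $\Lambda\le1+\log_2(1/p_{\min})$. The price is up to $H$ recipient evaluations per offered commitment.

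Finding the corresponding rates for several preconditions with separate deadlines remains open.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Let $T'\le T$, and let $\pi$ be an optimal recipient policy for $(T,p)$. Under $(T',p)$, follow $\pi$ with one exception. If $u=u^+$ at a time $h$ with $T'\le h<T$, draw the action that $\pi$ would take under $u^-$ and play its substitute from Assumption 2.

Couple the events that a flip occurs in the two models. The local states then have the same law, and the new policy earns at least as much. Hence $v^{\rm r}(T',p)\ge v^{\rm r}(T,p)$.

Within each group of times, $\overline p$ varies by less than a factor of two. The group indices lie between $0$ and $\log_2(1/p_{\min})$. ∎

### A.2 Proof of Lemma 2

**Proof of the first bound.** Let $\ell_1,\dots,\ell_M$ be the lines added, in order. On the interval $[-1,2]$ define

$$
g_0(\theta)=\max\{0,-2\theta,2\theta-2\},\qquad g_i=\max\{g_{i-1},\ell_i\}.
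$$

These functions are convex and piecewise linear. On $[0,1]$, $g_{i-1}$ is the maximum against which the algorithm tested $\ell_i$.

Put $\phi_i=\ell_i-g_{i-1}$. This function is concave, and its maximum is at least $1/n$. For $x,y\in[0,1]$ we have $2y-x\le2=g_0(-1)$ and $2x-y\le2=g_0(2)$, so $\phi_i\le0$ at both $-1$ and $2$. Therefore $I_i=\{\phi_i\ge0\}$ is an interval of some length $L_i>0$, and $\phi_i$ vanishes at both of its endpoints. We have $g_i=\ell_i$ on $I_i$, and $g_i=g_{i-1}$ elsewhere.

We bound the lengths from above by considering area. Concavity gives

$$
\int_{-1}^2(g_i-g_{i-1})=\int_{I_i}\phi_i\ge \frac{L_i}{2n}.
$$

Every $g_i$ lies below $\max\{1-\theta,1,\theta\}$, whose integral is $4$, while $\int g_0=2$. Summing over $i$ yields

$$
\sum_i L_i\le4n. \tag{2}
$$

We bound the lengths from below by considering squared slopes. Since $\ell_i'$ is constant and $\int_{I_i}\phi_i'=0$,

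$$
\int_{-1}^2\big[(g_{i-1}')^2-(g_i')^2\big]
=\int_{I_i}\big[(\ell_i'-\phi_i')^2-(\ell_i')^2\big]
=\int_{I_i}(\phi_i')^2 .
$$

The function $\phi_i$ rises from $0$ to at least $1/n$ and returns to $0$, so $\int_{I_i}|\phi_i'|\ge2/n$. By Cauchy–Schwarz, $\int_{I_i}(\phi_i')^2\ge4/(n^2L_i)$. As $\int(g_0')^2=8$, summing over $i$ yields

$$
\sum_i 1/L_i\le2n^2. \tag{3}
$$

By (2), (3), and Cauchy–Schwarz, $M^2\le(\sum_iL_i)(\sum_i1/L_i)\le8n^3$.

**Proof of the second bound.** Fix $T$. Relabel the lines added at this time as $\ell_1,\dots,\ell_q$. Let their weights be $\theta_1<\dots<\theta_q$ and their slopes be $\sigma_1,\dots,\sigma_q\in[-1,1]$.

The difference $\ell_{i+1}-\ell_i$ is at most $0$ at $\theta_i$, by optimality of $\ell_i$. It is at least $1/n$ at $\theta_{i+1}$, by the algorithm's test. Thus $(\sigma_{i+1}-\sigma_i)(\theta_{i+1}-\theta_i)\ge1/n$. Taking square roots, summing, and applying Cauchy–Schwarz gives $(q-1)/\sqrt n\le\sqrt2$. ∎

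### A.3 Proof of Theorem 1

**Proof of size and running time.** The size bound follows by summing Lemma 2 over the phases. The objective maximized in Algorithm 1 is linear in $p$ between consecutive breakpoints, so its largest maximizer is a breakpoint.

To compute that maximizer, let $q_\pi$ be the probability that provider policy $\pi$ achieves $u^+$ by time $T$, and let $V_\pi$ be its expected return. Backward induction can maximize

$$
\big(\theta q_\pi/P+(1-\theta)V_\pi/V,\ \ q_\pi,\ \ V_\pi\big)
$$

lexicographically, since each coordinate is an expected total reward. If $V=0$, we omit the term containing $V$.

Each feasible pair $(p,v^{\rm p}(T,p))$ is weakly dominated by some $(q_\pi,V_\pi)$. Conversely, each $(q_\pi,V_\pi)$ is weakly dominated by $(q_\pi,v^{\rm p}(T,q_\pi))$. The lexicographic optimum therefore gives the required $p$ together with $v^{\rm p}(T,p)$. Computing $V$ and all $\overline p(T)$ takes $H+1$ further backward inductions. All numbers have polynomial bit length.

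**Proof of accuracy for lines.** Let $h_T(\theta)=\max_{p\le\overline p(T)}\ell_{(T,p)}(\theta)$. We claim that for each $T\in\Phi$ and $\theta\in[0,1]$, the output for $\Phi$ contains some $d$ with time at most $T$ such that

$$
\ell_d(\theta)\ge h_T(\theta)-2/n. \tag{4}
$$

The algorithm's first test succeeds, since $h_T(0)=1$, so $D$ is nonempty from then on. Let $\theta'$ be a grid point within $1/(2n)$ of $\theta$. Just after $(T,\theta')$ is processed, all members of $D$ have time at most $T$, and one of them satisfies $\ell_d(\theta')\ge h_T(\theta')-1/n$. Both $\ell_d$ and $h_T$ are $1$-Lipschitz, which proves (4).

**Proof of accuracy for values.** Let $c=(T,p)$ maximize $EU(\cdot;\nu)$, with value $U$. Let $\Phi$ be the phase containing $T$, and put $f(q)=\mathbb E_\nu[v^{\rm r}(T,q)]$. We first find $a,b\ge0$ with

$$
a+bq\le f(q)\ \text{ for all } q\in[0,1],\qquad a+bp=f(p). \tag{5}
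$$

Fix each candidate's optimal policy for $c$, and average the corresponding lines in (1). The resulting line satisfies (5), and $a\ge0$ because rewards are nonnegative. If $b<0$, then $f(p)\le a\le f(0)\le f(q)$ for all $q$, so we use the constant line $f(p)$ instead.

Set $W=V+bP$ and $\theta=bP/W$, with $\theta=0$ if $W=0$. Every commitment $d=(T',p')$ with $T'\in\Phi$ satisfies $v^{\rm p}(d)+bp'=W\ell_d(\theta)$. Choose $d$ as in (4). Since $T'\le T$, the second property of a phase gives

$$
\begin{aligned}
EU(d;\nu)&\ge v^{\rm p}(d)+f(p')\ \ge\ a+W\ell_d(\theta)\\
&\ge a+W\ell_c(\theta)-2W/n\ =\ U-2W/n .
\end{aligned} \tag{6}
$$

It remains to bound $W$. The commitment $(T,0)$ shows that $V\le U$. The first property of a phase and the commitment $(T,\overline p(T))$ show that

$$
bP\le2b\,\overline p(T)\le2f(\overline p(T))\le2U.
$$

Thus $W\le3U$, and (6) completes the proof. ∎

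### A.4 Proof of Theorem 2

**Proof of (a) and (b).** Take an optimal query $\mathcal Q$ of size at most $k$. For each response $c$ of probability $\omega_c>0$, let $\nu_c$ be the posterior. Let $d_c\in D_n$ be the commitment that Theorem 1 supplies for $\nu_c$.

In the query $\mathcal Q'=\{d_c\}$, a recipient that previously chose $c$ can choose $d_c$. Hence

$$
EUS(\mathcal Q')\ge\sum_c\omega_c\,EU(d_c;\nu_c)\ge(1-6/n)\sum_c\omega_c\,EU(c;\nu_c)=(1-6/n)\,OPT_k .
$$

The size and computability of $D_n$ follow from Theorem 1. For (b), evaluate each member of $D_n$ for each candidate by backward induction, and try all subsets of size at most $k$.

**Proof of (c).** We may assume $\overline{EUS}>0$. Put $\Delta_i=1-EUS(\mathcal Q_i)/\overline{EUS}$, so that $\Delta_0=1$.

Applying Theorem 1 to point masses gives $EUS(D_n)\ge(1-6/n)\overline{EUS}$. Suppose $D_n$ is contained in the set on which greedy runs. By monotonicity and submodularity, some member of $D_n$ increases $EUS(\mathcal Q_i)$ by at least $(EUS(D_n)-EUS(\mathcal Q_i))/|D_n|$. Therefore

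$$
\Delta_{i+1}-\frac6n\le\Big(1-\frac1{|D_n|}\Big)\Big(\Delta_i-\frac6n\Big).
$$

Suppose $\Delta_i\le2^{-j}$, and take $n=2^{j+5}$. After $|D_n|$ more steps, the gap is at most

$$
\Big(\frac3{16}+\frac{13}{16e}\Big)2^{-j}<2^{-j-1}.
$$

Thus the gap is at most $2^{-J}$ after $\sum_{j<J}|D_{2^{j+5}}|$ steps, provided these sets are available. Summing each of the two size bounds in Theorem 1 as a geometric series, this number is at most $C\,m(2^{-J})$ for an absolute constant $C\ge1$.

Let $J$ be the largest nonnegative integer with $C\,m(2^{-J})\le k$, or $J=0$ if there is none. Since $m(\epsilon)\ge\epsilon^{-1/2}$, we have $2^J\le k^2$. All the sets used therefore lie in $\mathcal G_k$, and $\Delta_k\le2^{-J}$. Finally, $C\,m(2^{-J-1})>k$ implies

$$
2^{-J}\le2\min\{(C\Lambda/k)^{2/3},(CH/k)^2\}.
$$

Together with $\Delta_k\le1$, this gives $\Delta_k=O(\rho(k))$. ∎

### A.5 Proofs of the Corollaries

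**Proof of Corollary 1.** Run Algorithm 1 once, with $\Phi=\mathcal T$ and $P=1$. By Lemma 1, this set has the second property of a phase. The first property was used only to bound $W$.

Now $V\le1$ and $b\le f(1)\le1$, so $W\le2$. By (6), at most $(2n)^{3/2}$ breakpoints achieve additive error $4/n$ for every $\nu$. The proof of Theorem 2 then applies with additive errors and with $\Lambda$ replaced by $1$. For part (c), use $\Delta_i=(\overline{EUS}-EUS(\mathcal Q_i))/2$. ∎

**Proof of Corollary 2.** Use singleton phases and $n=48k$. Let $F$ be the best value of a query of size at most $k$ in $D_n$. By Theorem 2(a), $F\ge(1-\frac1{8k})OPT_k$. Run $k-1$ greedy steps from every one-element subset of $D_n$, and return the best result.

By submodularity, some member of the best query in $D_n$ has value at least $F/k$ on its own. From that seed, each greedy step closes at least a $1/(k-1)$ fraction of the remaining gap to $F$.

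Write $\beta_k=(1-1/k)^k$. This sequence is increasing, and $\beta_2=1/4$. The final gap is therefore at most

$$
\beta_{k-1}(1-1/k)F\le\Big(\beta_k-\frac1{4k}\Big)F.
$$

The resulting ratio is at least $(1-\beta_k+\frac1{4k})(1-\frac1{8k})\ge1-\beta_k+\frac1{8k}$. ∎

### A.6 Construction for the Lower Bounds

Take integers $s\ge2$ and $1\le r\le s^2$ with $\Lambda r<H$. Put

$$
\delta=\frac1{4s^2},\qquad x_j=\frac12+\frac j{2s},\qquad P_\lambda=8^{\lambda-\Lambda}.
$$

A *target* is a triple $\tau=(\lambda,t,j)$ of positive integers with $\lambda\le\Lambda$, $t\le r$, and $j\le s$. Define

$$
T_\tau=(\lambda-1)r+t,\qquad p_\tau=P_\lambda x_j,\qquad c_\tau=(T_\tau,p_\tau),\qquad w_\tau=x_j^2+(r-t)\delta .
$$

Note that $1/4\le w_\tau\le5/4$, and that the commitments $c_\tau$ are distinct.

**The provider** makes a single decision, at time $0$. It may idle and earn $2$. Alternatively, it may choose a target $\tau$ and earn $2-w_\tau$. In that case $u$ flips at time $T_\tau$ with probability $p_\tau$, and otherwise never.

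Let block $\lambda$ consist of the times $(\lambda-1)r+1,\dots,\lambda r$, with the last block extended to $H$. Then $\overline p(T)=P_\lambda$ throughout block $\lambda$.

**A recipient** is specified by a set $S$ of targets. At time $0$ it chooses any target $\tau$ as its plan and earns

$$
1-x_j^2+(r-t)\delta+\delta\,\mathbf 1[\tau\in S].
$$

This amount lies in $[0,1]$, because $1/4\le x_j^2\le1$ and $r\delta\le1/4$. At time $T_\tau$ the recipient earns a further $2x_j/P_\lambda$ if $u=u^+$. All other rewards are zero. Assumption 2 holds, so the $\Lambda$ blocks are phases.

Under a feasible $c=(T,p)$, plan $\tau$ is worth $F_\tau(c)+\delta\,\mathbf 1[\tau\in S]$, where

$$
F_\tau(c)=1+\xi^2-(x_j-\xi)^2+(r-t)\delta,\qquad \xi=\mathbf 1[T\le T_\tau]\,p/P_\lambda .
$$

We always have $\xi\le1$, and $\xi\le1/8$ unless $T$ is in block $\lambda$. Say that $c$ *detects* $\tau$ if the recipients $\{\tau\}$ and $\emptyset$ have different values for $c$.

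**Lemma 3.**

(i) Each $c_\tau$ is a breakpoint, with joint value $3+\delta\,\mathbf 1[\tau\in S]$. Every other breakpoint has joint value at most $3$.

(ii) Each feasible commitment detects at most two targets with $j\ge2$.

*Proof.* (i) The function $v^{\rm p}(T,\cdot)$ is the least concave non-increasing majorant of the point $(0,2)$ and the points $(p_{\tau'},2-w_{\tau'})$ with $T_{\tau'}\le T$. Every breakpoint $(T,p)$ therefore corresponds to one of these points.

Fix a breakpoint and a plan $\tau=(\lambda,t,j)$. If $\xi=0$, the joint value of this pair is at most $2+1=3$. Otherwise the breakpoint corresponds to some $\tau'=(\lambda',t',j')$ with $T_{\tau'}\le T\le T_\tau$, and there are two cases.

- If $\lambda'<\lambda$, the recipient's expected later reward is $2x_j\xi\le1/4\le w_{\tau'}$. The joint value is again at most $3$.
- If $\lambda'=\lambda$, then $\xi=x_{j'}$ and $t'\le t$. The joint value is
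$$
3-(x_j-x_{j'})^2-(t-t')\delta+\delta\,\mathbf 1[\tau\in S].
$$
This is at most $3$ unless $\tau'=\tau$, in which case the breakpoint is $c_\tau$.

So a breakpoint has joint value above $3$ only if it equals $c_\tau$ for some $\tau\in S$, and its value is then $3+\delta$.

Conversely, if both agents choose $\tau$, they obtain $3+\delta\,\mathbf 1[\tau\in S]$ under $c_\tau$. For $S=\{\tau\}$ some breakpoint is optimal, and it must be $c_\tau$. This proves (i).

(ii) If $c$ detects $\tau$, then $F_\tau(c)>F_{\tau'}(c)-\delta$ for every $\tau'$. Suppose $j\ge2$. If $\xi\le x_{j-1}$, the plan $(\lambda,t,j-1)$ would be better by at least $(2s)^{-2}=\delta$. Hence $\xi>x_{j-1}>1/2$, so $T$ is in block $\lambda$ and $T\le T_\tau$.

If $T<T_\tau$, the plan $(\lambda,t-1,j)$ would be better by $\delta$. Thus $T=T_\tau$, which determines $\lambda$ and $t$.

Finally, $\xi<x_j+1/(2s)$. For $j<s$ this follows by comparison with $(\lambda,t,j+1)$, and for $j=s$ it follows from $\xi\le1$. So $|p/P_\lambda-x_j|<1/(2s)$, which leaves at most two values of $j$. ∎

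Because breakpoints contain optimal commitments and optimal queries, Lemma 3 has three consequences.

- Recipient $\emptyset$ has joint value at most $3$ under every feasible commitment.
- A recipient with nonempty $S$ has optimal joint value $3+\delta$.
- For every prior over sets $S$, with $A$ ranging over sets of targets,

$$
OPT_k=3+\delta\max_{|A|\le k}\Pr_{S\sim\mu}[S\cap A\ne\emptyset]. \tag{7}
$$

### A.7 Proof of Theorem 3

Take $r=\min\{s^2,\lfloor(H-1)/\Lambda\rfloor\}$, and let $E$ be the set of targets with $j\ge2$. Since $\Lambda\lfloor(H-1)/\Lambda\rfloor\ge H/4$,

$$
|E|=\Lambda r(s-1)\ge\tfrac18\min\{\Lambda s^3,Hs\}.
$$

**Proof of (a).** Let $s=\lfloor(16\epsilon)^{-1/2}\rfloor\ge2$, and use the candidates $\{\tau\}$ for $\tau\in E$. Then $\delta\ge4\epsilon$, so $(1-\epsilon)(3+\delta)>3$. A $(1-\epsilon)$-optimal commitment for $\{\tau\}$ must therefore detect $\tau$. By Lemma 3(ii), at least $|E|/2=\Omega(m(\epsilon))$ commitments are needed.

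For the other two parts, let $s\ge2$ be the least integer with $\min\{\Lambda s^3,Hs\}\ge32k$. Then $|E|\ge4k$ and $\delta=\Omega(\rho(k))$.

**Proof of (b).** Let the recipient be $\{\tau\}$, with $\tau$ uniform on $E$. Fix the protocol's random bits, and run it on the answers of recipient $\emptyset$. The commitments it names detect at most $2k\le|E|/2$ members of $E$.

For every other $\tau$, the true run is identical to this one and ends with joint value at most $3$. The expected value is thus at most $3+\delta/2$, whereas $\overline{EUS}=3+\delta$.

**Proof of (c).** Choose $g=\lfloor k/2\rfloor$ disjoint triples of targets. For each triple $(\tau_1,\tau_2,\tau_3)$, introduce the recipients

$$
\{\tau_1,\tau_3\},\quad\{\tau_2,\tau_3\},\quad\{\tau_1\},\quad\{\tau_2\}
$$

with weights $3,3,2,2$. If $k$ is odd, add a singleton recipient of weight $10$ on a fresh target. Let $\mu$ be proportional to the weights.

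The targets $\tau_1$ and $\tau_2$ of all triples, together with the fresh target if present, meet every recipient's set. Hence $OPT_k=3+\delta$.

By Lemma 3(i), greedy first takes the fresh target, if present. It next takes every $\tau_3$, because $6>5$. Its last $g$ choices each cover weight $2$. This leaves weight $2g$ uncovered, out of a total of at most $20g$. Its value is at most $OPT_k-\delta/10$. ∎

### A.8 Proof of Theorem 4

**Proof of (a).** Take a formula as in Section 6.2, with $z$ variables and $M$ clauses. We may assume $z\le3M$. Assign distinct targets to the $2z$ literals, and set $k=z$.

For each clause, introduce a recipient of weight $1$ whose set consists of that clause's literals. For each variable, introduce a recipient of weight $\kappa$ whose set consists of its two literals. Let $\mu$ be proportional to the weights. If the formula is satisfiable, (7) gives $OPT_k=3+\delta$.

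Suppose instead that every assignment violates at least $\gamma M$ clauses. Consider a set of at most $z$ literals that misses $a$ variables and $b$ clauses. It contains both literals of at most $a$ variables. Deleting one literal from each such pair uncovers at most $\kappa a$ further clauses, and the remaining literals extend to an assignment. Hence $\kappa a+b\ge\gamma M$.

The uncovered fraction of the weight is therefore at least $\beta=\gamma/(3\kappa+1)$. By (7), $OPT_k\le3+\delta-\beta\delta$.

Set $\epsilon=\beta\delta/4$. The value of a $(1-\epsilon)$-optimal query distinguishes the two cases. This value is computable in polynomial time, using the standard linear program for $v^{\rm p}$ and backward induction for $v^{\rm r}$.

It remains to provide $2z$ targets. Take $H=\Lambda r+1$ and either of the following choices.

- Let $\Lambda=1$, $s=\lceil(2z)^{1/3}\rceil$, and $r=s^2$. Then $\epsilon^{-3/2}=\Theta(z)$, which proves the first claim.
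- Let $\Lambda=z$, $s=2$, and $r=1$. Then $\epsilon$ is constant, which proves the second claim.

Both instances have size polynomial in $z$.

**Proof of (b).** Feige (1998) shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates maximum $k$-coverage within a constant factor greater than $1-1/e$.

Take nonempty sets $A_1,\dots,A_M$ whose union has $N$ elements. Let $\chi\ge1/N$ be the largest fraction of the elements that $k$ sets can cover. We may assume $\eta<1$. Put $B=\lceil2N/\eta\rceil$ and $H=M+1$.

The provider earns nothing. At time $0$ it chooses some $t\le M$, and $u$ then flips at time $t$ with probability $B^{t-M}$, and otherwise never. There is one equally likely recipient for each element $i$. At time $0$ this recipient chooses some $t$ with $i\in A_t$, and it earns $B^{M-t}$ at time $t$ if $u=u^+$. Assumption 2 holds.

For $T\le M$ we have $\overline p(T)=B^{T-M}$. If $i\in A_T$, a commitment with time $T$ is worth at most $1$ to recipient $i$, with equality at $p=\overline p(T)$. Every other feasible commitment is worth at most $1/B$ to that recipient.

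It follows that $OPT_k\ge\chi$. The times in any query of value at least $(1-1/e+\eta)OPT_k$ index sets that cover a fraction of at least

$$
(1-1/e+\eta)\chi-1/B\ \ge\ (1-1/e+\eta/2)\chi .
$$

By Feige's theorem, such a query cannot be found in polynomial time unless $\mathrm P=\mathrm{NP}$. ∎
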